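# On Global Convergence with Finite Length in Optimization and Root Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical theory of global convergence shows that accumulation points are solutions. The stronger conclusion that the iterates have finite length is usually obtained from a Łojasiewicz inequality. We ask whether any algorithm can guarantee finite length without such a hypothesis, and show that the answer depends on randomization.

For $n\ge 8$, every deterministic algorithm using local information fails on some coercive $C^\infty$ function on $\mathbb R^n$: its iterates do not converge to a stationary point, or they have infinite length. This holds however slow the algorithm is. In contrast, one randomized algorithm converges almost surely, with finite expected length, on every locally Lipschitz system that has a solution. If a Lipschitz constant and a ball of radius $R$ containing a solution are known, the expected length can be made $O(nR)$, and the factor $n$ is optimal. For $n\ge2$ equations with a known Lipschitz constant and nonzero degree on a cube, a deterministic algorithm can guarantee finite $q$-variation exactly when $q\ge n-1$.

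The positive results concern the iterates, not the trial points, whose number can be exponential in $n$.

## 1. Introduction.

Polak [1] described abstract schemes which make a locally convergent algorithm globally convergent while preserving its local behavior. Global convergence there means that every accumulation point is a solution. This leaves the iterates free to wander for ever. The conclusion one would like is that the total distance travelled, $\sum\|x_{k+1}-x_k\|$, is finite.

Finite length is known for bounded descent sequences on analytic functions and, more generally, under the Kurdyka–Łojasiewicz inequality [2], [3]. Without that inequality even convergence can fail, as shown for particular methods in [2], [4], [5], [6]. These examples leave open whether a better designed method could have finite length on all smooth problems. Lower bounds that cover all methods, such as those of [7]–[10], count evaluations. They do not constrain the path of a method whose evaluations are free.

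We prove the following.

* A randomized scheme has finite expected length on every locally Lipschitz system with a solution. It eventually takes only the steps of a given local algorithm, provided that algorithm contracts near the limit (Theorems 1 and 2). With known problem constants its expected length is $O(nR)$, and the dependence on $n$ is optimal (Theorem 7).
* No deterministic algorithm converges to a stationary point with finite length on all coercive $C^\infty$ functions of $n\ge8$ variables (Theorem 6).
* For Lipschitz equations of nonzero degree, with a known Lipschitz constant, the best deterministic variation exponent is $n-1$. Thus finite length can be guaranteed for $n=2$ but not for $n\ge3$ (Theorems 3 and 5).

The main difficulty is in Theorem 6. To keep an algorithm moving, an adversary must repeatedly remove the point it is approaching from a flat set of minimizers. Our removals change the topology of that set. By Morse theory they create saddle points, and the algorithm could settle on one of these. We make each new saddle a flat set as well. We then show that a flat saddle with enough ascending and descending directions can be moved indefinitely without creating further critical points.

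Several ingredients are borrowed. The counter and the parameter update in Algorithm Model 2 follow Models 3 and 4 of [1]. The random weights are a multiscale form of "follow the perturbed leader" [11]. Movement bounds are studied for nested convex sets in [12], and the advantage of randomization in finite metric spaces in [13], [14]. The lower bounds use resisting oracles [15] and the device of hiding a solution in a large component of a grid [7], [16]. Algorithm Model 3 combines bisection by degree [17] with search along a space-filling curve [18].

## 2. Abstract Stabilization Schemes.

**Problem 1:** A map on $\mathbb R^n$ defines a closed set $\Delta$ of desirable points, for example its zeros or its stationary points. Construct a sequence of finite length which converges to a point of $\Delta$.

An *algorithm* chooses *trial points* $y_1,y_2,\dots$ and announces *iterates* $x_1,x_2,\dots$. The point $y_k$ depends only on the germs of the map at $y_1,\dots,y_{k-1}$, and $x_k$ depends only on the germs at $y_1,\dots,y_k$. Derivatives of all orders and unlimited memory are thus allowed. Iterates may be repeated, so any finite number of evaluations can be made between two steps. A *randomized* algorithm also depends measurably on a random seed.

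For $q\ge1$, the *$q$-variation* of a sequence is

$$V_q=\sup_{k_0<k_1<\cdots}\Big(\sum_i\|x_{k_{i+1}}-x_{k_i}\|^q\Big)^{1/q}. \tag{2.1}$$

The length is $V_1$. A sequence of finite $q$-variation converges. Norms are Euclidean unless stated otherwise, and smooth means $C^\infty$.

Let $B$ be the closed ball of radius $R$ about $x_0$. For $i\ge1$, fix a maximal $R2^{-i}$-separated subset $N_i$ of $B$. Comparing volumes gives $|N_i|\le 2^{(i+2)n}$. Suppose that a deterministic test selects a subset $T_i\subset N_i$. A *chain* of depth $t$ is a sequence $a_0=x_0,a_1,\dots,a_t$ with

$$a_i\in T_i,\qquad \|a_i-a_{i-1}\|\le 3R2^{-i},\qquad i=1,\dots,t. \tag{2.2}$$

If some $z\in B$ is within $R2^{-i}$ of $T_i$ for every $i$, then chains of every depth exist.

**Algorithm Model 1.**

*Data:* $x_0$, $R$, and the weights $w_i=2^{-i/2}$.

*Step 0:* Set $t=1$.

*Step 1:* Compute $T_t$. If there is no chain of depth $t$, stop.

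*Step 2:* Draw independent exponential variables $\xi_t(a)$, $a\in T_t$, of mean 1.

*Step 3:* Find the chain of depth $t$ which maximizes $\sum_{i\le t}w_i\xi_i(a_i)$, and let $x_t$ be its last point. Set $t=t+1$ and go to step 1. ¤

The maximizing chain is almost surely unique. The analysis rests on the fact that a change of leader lowers the expected maximum.

**Lemma 1:** Let $a$ range over a finite set. Let $v(a)\ge v'(a)$ be numbers in $[-\infty,\infty)$, with $\max v'>-\infty$. Let $X_a$ be independent exponential variables of mean $w$, and set

$$M=\max_a(v(a)+X_a),\qquad M'=\max_a(v'(a)+X_a).$$

Then the two maxima are attained at different indices with probability at most $E(M-M')/w$.

**Proof:** Fix $a$ with $v(a)>-\infty$ and condition on all the other variables. Let $m\ge m'$ be the two maxima over the other indices. If $m'=-\infty$, then $a$ cannot lose the lead. Otherwise put $\tau=m-v(a)$ and $\tau'=m'-v'(a)$.

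Apart from ties, $a$ attains $M$ when $X_a>\tau$, and it attains $M$ but not $M'$ when $\tau<X_a<\tau'$. Suppose $\tau<\tau'$. On the event $X_a>\tau$,

$$M-M'=\min\{v(a)+X_a-m',\;v(a)-v'(a)\}\ge\min\{X_a,\tau'\}-\tau .$$

The integral of $M-M'$ over this event is therefore at least

$$\int_\tau^{\tau'}P(X_a>u)\,du\ \ge\ w\,P(\tau<X_a<\tau').$$

Remove the conditioning and sum over $a$, using $M\ge M'$. ¤

**Theorem 1:** For any choice of the sets $T_i$, the sequence $x_0,x_1,\dots$ constructed by Algorithm Model 1 satisfies $E\,V_1\le 340\,nR$.

**Proof:** All sums run over the depths that are reached; these do not depend on the random variables. Put $\bar\xi_l=\max_a\xi_l(a)$. Since $E\bar\xi_l\le1+\ln|N_l|$,

$$S:=\sum_l w_lE\bar\xi_l\le\sum_{l\ge1}2^{-l/2}\big(1+(l+2)n\ln2\big)\le 11.5\,n. \tag{2.3}$$

Let $J_i$ be the number of $t\ge i$ for which the maximizing chains of depths $t$ and $t+1$ have different $i$th points. Condition on all $\xi_l$ with $l\ne i$. For $a\in T_i$ and $t\ge i$, let $v_t(a)$ be the maximum of

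$$\sum_{l\le t,\ l\ne i}w_l\big(\xi_l(a_l)-\bar\xi_l\big)$$

over chains of depth $t$ with $a_i=a$, or $-\infty$ if there are none. An initial part of a chain is a chain, and every term is nonpositive. Hence $v_{t+1}\le v_t$.

The $i$th point of the maximizing chain is the index attaining $M_t=\max_a(v_t(a)+w_i\xi_i(a))$. Moreover,

$$-\sum_{l\ne i}w_l\bar\xi_l\le M_t\le w_i\bar\xi_i .$$

Applying Lemma 1 at each $t$ and telescoping gives

$$EJ_i\le S/w_i. \tag{2.4}$$

If the maximizing chain of depth $t+1$ extends that of depth $t$, then $\|x_{t+1}-x_t\|\le3R2^{-t-1}$. If the two first differ at their $i$th points, then by (2.2) both iterates are within $6R2^{-i}$ of the common point $a_{i-1}$. Consequently

$$E\,V_1\le3R+12R\sum_i2^{-i}EJ_i\le3R+\frac{12RS}{\sqrt2-1}\le340\,nR. \qquad ¤$$

Our second model needs no problem constants and incorporates a local algorithm. Let $r:\mathbb R^n\to[0,\infty)$ be a continuous residual, with $\Delta=\{r=0\}$. Let $A$ be a local iteration map, and set

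$$c(x)=r(x)+\|A(x)-x\|,$$

with $c(x)=\infty$ where $A$ is undefined.

**Algorithm Model 2.**

*Data:* $x_0\in\mathbb R^n$, $\gamma\in(0,1)$.

*Step 0:* Set $p=1$, $j=0$.

*Step 1:* Start Algorithm Model 1 afresh from $x_0$, with $R=p$ and $T_i=\{a\in N_i\mid\min\{r(a),1\}\le p^22^{-i}\}$.

*Step 2:* Request the next point from Algorithm Model 1. If it stops, set $p=2p$ and go to step 1. Otherwise call the point $x$ and announce it.

*Step 3:* If $c(x)\le\gamma^j$, set $x=A(x)$, announce $x$, set $j=j+1$ and repeat step 3. Otherwise go to step 2. ¤

**Theorem 2:** Suppose that $r$ has a zero $z$ such that $r(x)=O(\|x-z\|)$ as $x\to z$.

(i) The iterates of Algorithm Model 2 have finite expected length and converge almost surely to a point $\bar x\in\Delta$.

(ii) If $c(x)\to0$ as $x\to\bar x$, and $c(A(x))\le\gamma c(x)$ near $\bar x$, then $x_{k+1}=A(x_k)$ for all large $k$.

**Proof:** (i) There is an $L$ such that $\min\{r(x),1\}\le L\|x-z\|$ for all $x$. Once $p\ge\max\{L,\|z-x_0\|\}$, the net point nearest to $z$ lies in $T_i$ for every $i$, and Model 1 never stops. So $p$ is doubled finitely often, and the number of doublings is not random.

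By Theorem 1, the points of step 2 form a sequence of finite expected length. The local steps have total length at most $\sum\gamma^j$. By the triangle inequality, inserting them adds at most $2/(1-\gamma)$ to the length.

If step 2 is executed infinitely often, then $r\to0$ along its points. Otherwise $r\to0$ along the final run of local steps. In either case the limit lies in $\Delta$.

(ii) Suppose that every run of local steps is finite. The points of step 2 tend to $\bar x$, so $c\to0$ along them. Hence $j$ cannot be eventually constant, and nonempty runs start arbitrarily close to $\bar x$.

Take such a starting point $x$, sufficiently close. By induction, $A^l(x)$ stays within $c(x)/(1-\gamma)$ of $x$ and satisfies $c(A^l(x))\le\gamma^lc(x)\le\gamma^{j+l}$. This run never ends, which is a contradiction. ¤

Our third model is deterministic. Let $n\ge2$, let $C_0$ be a cube, and let $F:C_0\to\mathbb R^n$ have a known Lipschitz constant $L$. Assume

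$$F\ne0\ \text{ on }\partial C_0,\qquad\deg(F,C_0,0)\ne0. \tag{2.5}$$

We use a map $H$ of $[0,1]$ onto $[0,1]^{n-1}$ with $\|H(s)-H(s')\|\le\kappa|s-s'|^{1/(n-1)}$, where $\kappa$ depends only on $n$. Such a map exists [19].

**Algorithm Model 3.**

*Data:* $C_0$, $L$.

*Step 0:* Set $i=0$.

*Step 1:* Let $D_i$ be the diameter of the box $C_i$. Let $\sigma$ be $H$ followed by an affine map onto the cross section which bisects a longest side of $C_i$. Set $s=0$.

*Step 2:* Announce $\sigma(s)$ and set $s=s+\big(\|F(\sigma(s))\|/(2L\kappa D_i)\big)^{n-1}$. If $s\le1$, repeat step 2.

*Step 3:* Let $C_{i+1}$ be a half of $C_i$ on which $F$ has nonzero degree. Set $i=i+1$ and go to step 1. ¤

**Theorem 3:** The iterates of Algorithm Model 3 converge to a zero of $F$, and $V_{n-1}\le 2n(\kappa+1)D_0$.

**Proof:** On the arc covered by one execution of step 2, $\|F\|$ is at least half its value at the start of the arc. Hence, when step 3 is reached, the cross section contains no zero, and one of the two halves has nonzero degree.

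These degrees can be found from finitely many evaluations. Refine a triangulation of the boundary until $L$ times the mesh size is less than the smallest sampled value of $\|F\|$. The piecewise linear interpolant is then homotopic to $F$ through nonvanishing maps.

If some sweep never ends, then $s$ converges and $F(\sigma(s))\to0$. Otherwise the boxes shrink to a point, and each contains a zero. In both cases the iterates converge to a zero.

Since $s$ is nondecreasing, the $i$th sweep together with the step to the next sweep has $(n-1)$-variation at most $(\kappa+1)D_i$. The variation is subadditive over consecutive blocks, and $\sum D_i\le2nD_0$. ¤

## 3. An Abstract Obstruction.

We reduce the deterministic lower bounds to a game. Fix $q\ge1$.

A *position* is a smooth function or vector field $P$, defined on an open subset of some $\mathbb R^m$, whose solution set $\Delta(P)$ is compact. Solutions are critical points for a function and zeros for a vector field. Only the germ of $P$ along $\Delta(P)$ matters, and we shrink domains freely. A *move* is a smooth $u$, defined on a neighborhood of $\Delta(P)$, such that on this neighborhood

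$$\Delta(P+\varepsilon u)\subset\Delta(P)\qquad\text{for all }\varepsilon>0. \tag{3.1}$$

In each round, an opponent either *claims* a point of $\Delta(P)$ or *probes* a point of $\mathbb R^m$. We choose a move, the opponent chooses $\varepsilon>0$, and the position becomes $P+\varepsilon u$. After a probe, the new solution set must omit the probed point.

We call $P$ *evasive* if we have a strategy under which every infinite sequence of claims has infinite $q$-variation. Three facts are immediate.

(a) Call a function a *copy* of $g$ if it arises from $g$ by a smooth change of coordinates, a positive factor and an additive constant. A copy of an evasive function is evasive, since diffeomorphisms are bi-Lipschitz on compact sets.

(b) If $g$ is an evasive function and the function $h$ is any position, then $g(x)+h(w)$ is evasive. We play in $x$ against the projections of the claims and probes.

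(c) Suppose $\Delta(P)$ consists of finitely many disjoint compact pieces. A move for one piece, extended by zero near the others, is a move for $P$.

**Lemma 2:** Let $P$ be a position defined on all of $\mathbb R^n$, let $u$ be a move, and let $U$ be a neighborhood of $\Delta(P)$. There is a smooth $\chi$, compactly supported in $U$, such that for all small $\varepsilon>0$ the map $P+\varepsilon\chi u$ has the same solution set as $P+\varepsilon u$, and the same germ along it.

**Proof:** Take $\chi=1$ on an open neighborhood $O$ of $\Delta(P)$, with support in $U$ and in the domain of the move. On the compact set $\operatorname{supp}\chi\setminus O$, the field $P$, or the gradient $\nabla P$, is bounded away from zero. This persists for small $\varepsilon$. ¤

**Theorem 4:** Let $P_0$ be an evasive position defined on $\mathbb R^n$. Let $U$ be a bounded neighborhood of $\Delta(P_0)$ and let $\eta>0$. Let $\mathcal P$ be the set of smooth $P$ with $P=P_0$ outside $U$ and $\|P-P_0\|_{C^2}\le\eta$. For every deterministic algorithm there is a $P\in\mathcal P$ on which the iterates either do not converge to a point of $\Delta(P)$, or have $V_q=\infty$.

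**Proof:** Suppose that the algorithm converges to a solution on every $P\in\mathcal P$. We use it to generate claims and probes, which are answered by a winning strategy. Certain trial points, all outside the current solution set, will be declared *frozen*.

Carry out the $l$th move by Lemma 2, with a perturbation of $C^{l+1}$ norm at most $2^{-l}\eta$. Choose its support inside $U$, within $1/l$ of the current solution set, and disjoint from the frozen points. Any infinite sequence of such moves has a limit $P_\infty\in\mathcal P$. A point outside some $\Delta(P_l)$ has a neighborhood which meets only finitely many supports. It follows that $\Delta(P_\infty)\subset\Delta(P_l)$ for every $l$, and that the germ at a frozen point never changes, even in the limit.

Suppose that at the start of stage $j$ the trial points $y_1,\dots,y_{k_{j-1}}$ are frozen, where $k_0=0$. Their germs determine the next trial point. Probe it, make the answering move, and freeze it. Repeating this for ever gives a limit $P^*\in\mathcal P$ on which the algorithm uses exactly these trial points.

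On $P^*$ the iterates converge to some $z_j\in\Delta(P^*)$. Choose $k_j>k_{j-1}$ with

$$\|x_{k_j}-z_j\|\le2^{-j}. \tag{3.2}$$

Now discard all the rounds after the one in which $y_{k_j}$ was probed. The point $z_j$ lies in the solution set of the position that remains. Claim $z_j$, make the answering move, and go to stage $j+1$.

Let $P$ be the limit of the retained moves. The iterate $x_{k_j}$ depends only on frozen germs, so (3.2) holds on $P$ for every $j$. The claims $z_j$ have infinite $q$-variation, and the errors in (3.2) are summable. Hence the iterates have infinite $q$-variation. ¤

All our strategies use the following set game. A *body* in $\mathbb R^d$ is a compact connected $d$-dimensional smooth submanifold with boundary. Its interior is connected.

If a compact connected set $\Gamma$ lies in an open set $O$, then some body in $O$ contains $\Gamma$ in its interior. Indeed, take a cutoff function for $\Gamma$ in $O$, and a component of one of its regular superlevel sets.

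**Lemma 3:** Let $d>q+1$. Starting from any body in $\mathbb R^d$, one can answer each claim of a point of the current body $K$, and each probe, by a body $K'\subset\operatorname{int}K$, so that probed points are omitted and every infinite sequence of claims has infinite $q$-variation.

**Proof:** We play in phases. At the start of a phase, choose a cube of side $\ell$ in $\operatorname{int}K$. Place in it the grid graph with $M^d$ vertices and spacing $h=\ell/M$.

If at most $M^{d-1}/(3d)$ vertices are deleted, some component retains more than half of all the vertices. To see this, join each ordered pair of vertices by the path which corrects the coordinates in order. A vertex lies on at most $dM^{d+1}$ of these $M^{2d}$ paths. So at least two thirds of the pairs remain connected, and some component has at least $\frac23M^d$ vertices. This large component is unique, and it shrinks as more vertices are deleted. Call it $\Gamma$, with its edges included. We maintain $\Gamma\subset\operatorname{int}K$.

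To answer a probe $y$, translate the grid slightly so that $\Gamma$ stays in $\operatorname{int}K$ and misses $y$. This is possible because $\Gamma$ has empty interior. Then choose a body about $\Gamma$ in $\operatorname{int}K\setminus\{y\}$.

To answer a claim $x$, delete the at most $5^d$ vertices within $2h$ of $x$ in the maximum norm. Choose a body in $\operatorname{int}K$ about the new $\Gamma$ and within $h/2$ of it. The next claim is then at distance more than $h$ from $x$.

We can answer $T=\lfloor M^{d-1}/(3d\,5^d)\rfloor$ claims in this way. Since $q<d-1$, we may choose $M$ so that $Th^q\ge1$. After $T$ claims, start a new phase. Each phase contributes at least 1 to the sum in (2.1). ¤

We also use the homogeneity lemma [20, §4]: any point of a connected open subset of $\mathbb R^d$ can be carried to any other by a smooth isotopy which starts at the identity and has compact support in that subset.

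## 4. Applications.

### Randomized algorithms

Theorem 2 applies to every locally Lipschitz residual which has a zero. For the three kinds of problem treated in [1], one may take

* $r=\|\nabla f\|$ for stationary points;
* $r=\|g\|+\|\max\{f,0\}\|$ for the system $g=0$, $f\le0$;
* $r(x,\lambda)=\|\nabla f(x)+g'(x)^T\lambda\|+\|g(x)\|$ for equality constrained minimization.

No compactness or rank assumption is needed. If $r=\|F\|$ for a square $C^1$ system and $A$ is Newton's map, the hypothesis of Theorem 2(ii) holds at every regular zero $\bar x$. There $c(x)$ is comparable to $\|x-\bar x\|$, and $\|A(x)-\bar x\|=o(\|x-\bar x\|)$.

If $r$ is known to be $L$-Lipschitz on $B$ and to have a zero there, use Algorithm Model 1 with $T_i=\{a\in N_i\mid r(a)\le LR2^{-i}\}$. It converges to a zero, with expected length at most $340nR$. The same bound holds for global minimization of an $L$-Lipschitz $f$ on $B$, with the test $f(a)\le\min_{N_i}f+LR2^{-i}$.

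### Deterministic root finding

**Theorem 5:** Let $n\ge2$, $q\ge1$ and $L>0$. A deterministic algorithm which converges to a zero with $V_q<\infty$, for every $L$-Lipschitz $F$ satisfying (2.5), exists if and only if $q\ge n-1$. If $q<n-1$, every deterministic algorithm fails on some smooth $F$ in this class.

**Proof:** Sufficiency follows from Theorem 3, since $V_q$ is nonincreasing in $q$.

Let $q<n-1$. Consider positions $F=\phi G$, where $\phi\ge0$ is smooth and vanishes exactly on a body $K$, and $G$ is a diffeomorphism of $\mathbb R^n$ whose zero lies in $\operatorname{int}K$. Then $\Delta(F)=K$.

Given a body $K'\subset\operatorname{int}K$, choose a diffeomorphism $\Psi$, compactly supported in $\operatorname{int}K$, which sends an interior point of $K'$ to the zero of $G$. Choose a smooth $\phi'\ge0$ vanishing exactly on $K'$, and put $u=\phi'\,(G\circ\Psi)$. Since $\Psi$ is the identity wherever $\phi\ne0$,

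$$F+\varepsilon u=(\phi+\varepsilon\phi')\,(G\circ\Psi).$$

This is a position of the same form, with solution set $K'$. By Lemma 3, such positions are evasive.

We may assume $C_0=[-1,1]^n$. Let $\phi$ vanish exactly on the ball of radius $1/2$, and scale it so that $F_0(x)=\phi(x)x$ is $L/2$-Lipschitz on $C_0$. Apply Theorem 4, with $U$ the open unit ball and $\eta$ small. ¤

### Deterministic minimization

The last argument does not apply to gradients, because $\phi G$ is generally not a gradient. We need three kinds of flat critical set.

Fix a smooth nondecreasing $\theta$ which vanishes exactly on $(-\infty,0]$ and equals 1 on $[1,\infty)$.

A *well* is a smooth function of one variable whose derivative vanishes on a compact interval of positive length, is negative to the left of it, and is positive to the right. An example is $\beta(t)=t^2\theta(t^2-1)$. A *cell of index $k$* on $\mathbb R^m$ is a copy of

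$$-\sum_{i\le k}\beta_i(x_i)+\sum_{i>k}\beta_i(x_i), \tag{4.1}$$

where the $\beta_i$ are wells. In these coordinates its critical set is a box.

Adding to $\beta_1$ a positive multiple of a well with a smaller flat interval shrinks the box. Thus *a cell can answer any probe and remain a cell of the same index.*

Let $Q$ be a nondegenerate quadratic form on $\mathbb R^m$. A *flattening* of $Q$ is a position $h$, defined on $\mathbb R^m$, such that $h-Q$ and $\nabla(h-Q)$ are bounded. For instance, $\sum\pm\beta(x_i)$ is a flattening of $\sum\pm x_i^2$.

**Lemma 4:** Let $h$ be a flattening of a form $Q$ of index $k$ on $\mathbb R^m$.

(i) A nondegenerate critical point of index $k$ can be replaced by a copy of $h$. The change can be confined to any neighborhood of the point, and it creates no other critical points.

(ii) A cell of index $k$ can be turned into a copy of $h$ by one move.

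**Proof:** Let $\chi$ be a cutoff which equals 1 near 0 and is supported in a given neighborhood of 0. Put

$$u(x)=Q(x)+\chi(x)\,\sigma^2(h-Q)(x/\sigma).$$

As $\sigma\to0$, we have $\nabla u=\nabla Q+O(\sigma)$ uniformly. Where $\chi=1$, we have $u(x)=\sigma^2h(x/\sigma)$. Hence, for small $\sigma$, the critical set of $u$ is $\sigma\Delta(h)$, and near that set $u$ is a copy of $h$. Part (i) now follows from the Morse lemma.

For (ii), center the box of (4.1) at 0. After a linear change of variables in $h$, assume $Q=\sum\pm x_i^2$, with the signs of (4.1). Support $\chi$ in the open box, and use $u$ as the move. In the open box, the new function is a constant plus $\varepsilon u$. Elsewhere its $i$th partial derivative is $\pm(\beta_i'(x_i)+2\varepsilon x_i)$, which vanishes only if $x_i=0$. So there are no other critical points. ¤

The next lemma is the central step. It moves a flat saddle without creating new critical points.

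**Lemma 5:** Let $d>q+1$ and $d\le k\le m-d$. Every cell of index $k$ on $\mathbb R^m$ is evasive.

**Proof:** For $x,y\in\mathbb R^d$ write $s=\|y\|^2$. Consider positions

$$g(x,y)=a(x,s)\,\langle y,G(x)\rangle \tag{4.2}$$

with the following properties, for some body $K$ and some $\rho>0$:

* $G$ is a diffeomorphism of $\mathbb R^d$ whose zero lies in $\operatorname{int}K$;
* $a$ is smooth, $a\ge0$ and $\partial_sa\ge0$;
* $a(x,s)=0$ exactly when $x\in K$ and $s\le\rho$.

The critical set of $g$ is $\{x\in K,\ s\le\rho\}$. Indeed, where $a=0$ its gradient also vanishes, so $g$ is critical. Where $a>0$ and $G(x)\ne0$,

$$\langle\nabla_yg,G\rangle=a\|G\|^2+2(\partial_sa)\langle y,G\rangle^2>0. \tag{4.3}$$

Where $a>0$ and $G(x)=0$, we have $x\in K$, hence $y\ne0$, and

$$\nabla_xg=a\,G'(x)^Ty\ne0. \tag{4.4}$$

Let $K'\subset\operatorname{int}K$ be a body. By the homogeneity lemma, there is a smooth family of diffeomorphisms $\Psi_s$, supported in a compact set $Z\subset\operatorname{int}K$, with these properties:

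* $\Psi_s$ is the identity for $s\ge3\rho/4$;
* $\Psi_s=\Psi_0$ for $s\le\rho/2$;
* $G\circ\Psi_0$ has its zero in $\operatorname{int}K'$.

Put $G_s=G\circ\Psi_s$. Choose a smooth $\phi:\mathbb R^d\to[0,1]$ vanishing exactly on $K'$, and define

$$b(x,s)=1-(1-\phi(x))\big(1-\theta(12s/\rho-3)\big),\qquad u(x,y)=b(x,s)\langle y,G_s(x)\rangle .$$

Then $\partial_sb\ge0$, and $b=1$ for $s\ge\rho/3$. Also, $b=0$ exactly when $x\in K'$ and $s\le\rho/4$. Since $G_s(x)=G(x)$ wherever $a\ne0$,

$$g+\varepsilon u=(a+\varepsilon b)\,\langle y,G_s(x)\rangle . \tag{4.5}$$

Near the closed set $\{x\in Z,\ \rho/2\le s\le3\rho/4\}$ we have $a=0$ and $b=1$. There the $x$-gradient of (4.5) is $\varepsilon G_s'(x)^Ty\ne0$.

Off that set, $G_s$ is locally independent of $s$, so the formulas in (4.3) and (4.4) apply to (4.5). A critical point with $a+\varepsilon b>0$ would therefore have $G_s(x)=0$ and $y=0$. But then $s=0$ and $x\in K'$, so that $a+\varepsilon b=0$.

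Thus the critical set of (4.5) is $\{x\in K',\ s\le\rho/4\}$, and near it (4.5) again has the form (4.2). Applying Lemma 3 to the $x$-components of the claims and probes shows that (4.2) is evasive.

Finally, take $G(x)=x$ and

$$a=1-\big(1-\theta(\|x\|^2-1)\big)\big(1-\theta(s-1)\big).$$

Then $g=\langle y,x\rangle$ outside a compact set. Add a nondegenerate quadratic form of index $k-d$ in the remaining $m-2d$ variables. The result is a flattening of a form of index $k$, and it is evasive by (b). Given a cell, answer probes by shrinking it until the first claim is made. Then convert it by Lemma 4(ii) and use (a). ¤

A *basin* over a body $K\subset\mathbb R^d$ is a position $g$ with $\Delta(g)=K$ such that $dg(\nu)\ge0$ near $\partial K$, for some smooth vector field $\nu$ which points strictly outward along $\partial K$. Such a $g$ is constant on $K$. The function

$$1+(\|x\|^2-1)\,\theta(\|x\|^2-1) \tag{4.6}$$

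is a basin, and it is a flattening of $\|x\|^2$.

We use the following fact [21, Theorems 2.5 and 8.1]. Let $W$ be a compact manifold whose boundary is the disjoint union of closed manifolds $V$ and $V'$. If every component of $W$ meets $V$, there is a Morse function $\mu:W\to[0,1]$ with $\mu^{-1}(0)=V$ and $\mu^{-1}(1)=V'$, whose critical points are all interior and of positive index.

**Lemma 6:** Let $g$ be a basin over $K\subset\mathbb R^d$, and let $K'\subset\operatorname{int}K$ be a body. There is a move after which the position consists of a basin over $K'$ and finitely many cells with indices in $\{1,\dots,d\}$. The critical sets of these pieces are disjoint.

**Proof:** Since $K$ is connected, every component of $W=K\setminus\operatorname{int}K'$ meets $\partial K'$. Take $\mu$ as above, with $V=\partial K'$ and $V'=\partial K$, and extend it slightly across both boundaries. Choose $\delta\in(0,1)$ smaller than all its critical values.

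Put $u=0$ on $K'$ and $u=\mu\,\theta(\mu/\delta)$ elsewhere. Near $K'$ this is a basin, with $\nu=\nabla\mu$. Its other critical points are those of $\mu$. Replace each of them by a cell of the same index, using Lemma 4(i).

On $K$, the function $g+\varepsilon u$ is a constant plus $\varepsilon u$. In a thin collar about $\partial K$, the outward field $\nu$ of $g$ satisfies $dg(\nu)\ge0$ and $du(\nu)>0$. So the collar contains no critical point, and $u$ is the required move. ¤

**Theorem 6:** Let $n\ge8$ and $1\le q<\lfloor(n-2)/3\rfloor$. For every deterministic algorithm there is a smooth coercive $f:\mathbb R^n\to\mathbb R$, with globally Lipschitz gradient, on which the iterates either do not converge to a stationary point, or have $V_q=\infty$. In particular, no deterministic algorithm guarantees convergence to a stationary point with finite length.

**Proof:** Put $d=\lfloor(n+1)/3\rfloor$. Then $d>q+1$ and $2d-1\le n-d$. By Lemma 5, cells on $\mathbb R^n$ with index between $d$ and $2d-1$ are evasive. We prove the same for $k=d-1,\dots,0$ by downward induction.

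A cell of index $k<d$ has at least $d$ plus signs. So it can be written as $g(x)+h(w)$, where $g$ is a cell of index 0 on $\mathbb R^d$ and $h$ is a cell of index $k$ on $\mathbb R^{n-d}$. Call this the *main piece*.

Answer every probe in the main piece by shrinking $h$. Answer the first claim by converting $g$ into a basin, using (4.6) and Lemma 4(ii). At each later claim in the main piece, choose a new body by Lemma 3, applied to the $x$-component of the claim, and make the move of Lemma 6 in $g$.

After such a move, the new basin plus $h$ is the main piece. The move also creates finitely many *side pieces*. Each is the sum of $h$ and a cell on $\mathbb R^d$ of index between 1 and $d$. It is therefore a cell on $\mathbb R^n$ of index between $k+1$ and $2d-1$, and is evasive by Lemma 5 or by induction. Using (c), answer the claims and probes in each side piece by its own winning strategy.

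Consider a play with infinitely many claims. If infinitely many lie in the main piece, they have infinite $q$-variation by Lemma 3. Otherwise only finitely many side pieces are ever created. One of these receives infinitely many claims, and those claims have infinite $q$-variation. This completes the induction.

In particular, $f_0(x)=\sum\beta(x_i)$ is evasive. It is coercive and has a globally Lipschitz gradient, as does every smooth compactly supported perturbation of it. Apply Theorem 4. ¤

### The least expected length

Our last application shows that the factor $n$ in Theorem 1 is necessary.

**Theorem 7:** Let $n\ge2$. Consider the smooth coercive functions on $\mathbb R^n$ whose stationary points all lie in the unit ball, and whose gradient is 1-Lipschitz on that ball. Suppose that a randomized algorithm converges almost surely to a stationary point on each of them. Then on one of them

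$$E\,V_1\ge\frac1{40}\Big\lfloor\frac{n-2}{1000}\Big\rfloor .$$

**Proof:** Put $m=n-2$ and $D=\lfloor m/1000\rfloor$, and assume $D\ge1$.

*The initial function.* Two independent uniform unit vectors in $\mathbb R^m$ have inner product exceeding $1/10$ in absolute value with probability at most $2e^{-m/200}$. Since $3^D+1\le e^{m/400}$, a union bound gives unit vectors $v_0,\dots,v_{3^D}$ with all $|\langle v_i,v_j\rangle|\le1/10$ for $i\ne j$.

If $p,p'$ lie on two edges of the polygonal path $v_0v_1\cdots v_{3^D}$ with no common vertex, then $\|p\|^2,\|p'\|^2\ge0.45$ and $\langle p,p'\rangle\le0.1$. Hence $\|p-p'\|>0.8$.

Divide $J_0=[0,\frac12]$ into $3^D$ equal intervals. Let $\omega:\mathbb R\to\mathbb R^m$ be a smooth curve, constant on each side of $J_0$, which traverses the segment from $\frac12v_{i-1}$ to $\frac12v_i$ on the $i$th interval. Let $J$ be any interval obtained from $J_0$ by passing to an outer third fewer than $D$ times. Then the images under $\omega$ of the two outer thirds of $J$ are more than $0.4$ apart.

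Start from

$$f(s,t,w)=\lambda\big[\beta_1(s)+\beta_2(t)+\|w-\omega(s)\|^2\big], \tag{4.7}$$

where $\beta_1,\beta_2$ are coercive wells, flat on $J=J_0$ and $I=[0,\frac12]$ respectively. The critical set is $\{(s,t,\omega(s))\mid s\in J,\ t\in I\}$, which lies in the unit ball. Choose $\lambda>0$ so that the Hessian has norm at most $\frac12$ on that ball.

Adding a well in $s$ or in $t$ is a move which shrinks $J$ or $I$. Carry out these moves by Lemma 2, with rapidly decreasing sizes and shrinking supports as in Theorem 4. All the resulting functions and their limits then belong to the class under consideration.

*Avoiding the trial points.* At step $k$, let $y_k$ be the random $k$th trial point of the algorithm on the current function. Choose $2^{k+3}$ disjoint closed subintervals of $I$ of positive length. One of them, $I_k$, contains the $t$-coordinate of $y_k$ with probability at most $2^{-k-3}$. Shrink $I$ into the interior of $I_k$, and support all later perturbations in the slab $\{t\in I_k\}$.

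Call a seed *good* if, for every retained step $k$, the point $y_k$ lies outside the slab $\{t\in I_k\}$. Good seeds have probability at least $7/8$. By induction on $k$, for a seed which is good through step $k$, all functions constructed after step $k$, including their limits, give the same first $k$ trial points and the same germs there.

*Forcing the moves.* For $j=0,\dots,D$, suppose that the current interval $J$ is $J_j$. Continue the preceding steps for ever, obtaining a limit function. On it the algorithm converges almost surely to a point whose $w$-component lies in $\omega(J_j)$.

Choose a time $k_j$, later than all earlier retained steps, such that the $w$-component $X_j$ of $x_{k_j}$ on this function is within $0.1$ of $\omega(J_j)$ with probability at least $7/8$. Discard the steps after $k_j$.

If $j<D$, every value of $X_j$ is more than $0.2$ from the image of at least one outer third of $J_j$. So we can choose an outer third $J_{j+1}$ with

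$$P\big(\operatorname{dist}(X_j,\omega(J_{j+1}))>0.2\big)\ge\tfrac12 .$$

Shrink $J$ to $J_{j+1}$.

On the function which remains after stage $D$, and for a good seed, $X_j$ is the $w$-component of $x_{k_j}$ for every $j$. Hence $\|x_{k_{j+1}}-x_{k_j}\|\ge0.1$ with probability at least $\frac12-\frac18-\frac18=\frac14$. Summing over $j<D$ gives $E\,V_1\ge D/40$. ¤

## Conclusion

Randomized algorithms can guarantee finite length without a Łojasiewicz inequality, and can do so while retaining a superlinear local phase at regular solutions. With a known Lipschitz constant and a solution in the unit ball, the best worst-case expected length has order $n$.

Deterministic algorithms cannot guarantee finite length for smooth equations in three or more unknowns, or for stationary points of smooth coercive functions of eight or more variables. For stationary points we have not settled dimensions three to seven. We make no claim of efficiency: Algorithm Model 1 may use $2^{(t+2)n}$ evaluations to produce its $t$th iterate.
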